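\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{pk}{Prior Knowledge}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Worst-Case Priors for Possibly Correlated Software Tests:\\
A Short Proof using Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Salako and Zhao's theorem on
conservative confidence in software reliability when test outcomes may be
correlated. After a rescaling of its two parameter axes, the Klotz likelihood is
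log-concave. This one fact replaces the original analysis of stationary points
and curves. Taking expectations of two pointwise inequalities then replaces the
reduction to discrete priors and their iterative improvement. The proof shows
that: {\bf 1)} for every sequence of outcomes, a worst-case prior needs at most
four support points, at identified locations; {\bf 2)} its probabilities come
from a greedy allocation; {\bf 3)} after consecutive failures, conservative
confidence is zero on a larger parameter range than was originally reported.
\end{abstract}

\section{Introduction}

A reliability claim for safety-critical software should not rest on beliefs that
an assessor cannot defend. Bayesian assessments often need two such beliefs: a
complete prior distribution for the \emph{probability of failure per execution}
(\emph{pfe}), and certainty that the executions are independent.
\emph{Conservative Bayesian inference} (CBI) can do without both. The assessor
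states a few constraints on the prior, and reports the lowest posterior
confidence that those constraints permit.

Which prior gives this lowest confidence? \citet{SZ24} address this question for
executions that form a stationary two-state Markov chain. Their main result
(Theorems 2 and 3, proved as Theorem 4 and the remarks after it) says that the
infimum is given by a discrete prior, supported at certain corners of the
parameter region and certain maxima of the likelihood. Their proof has six
stages. It invokes a reduction theorem for priors, differentiates the posterior,
establishes unimodality of the likelihood in four senses, and passes to the limit
of a sequence of improved priors. We show that one concavity property of the
likelihood is enough.

\paragraph{Summary of contributions}
\begin{enumerate}[label=\arabic*)]
\item a proof of the theorem from one elementary lemma, for all outcome
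sequences and the whole parameter range, with no appeal to results on extremal
priors (Theorem~\ref{thm:main} and Appendix~\ref{app});
\item one rule that produces the worst-case prior in every scenario, where the
original statement uses diagrams (section~\ref{sec:bounds});
\item a correction, which follows from this rule, to the parameter ranges
reported for consecutive failures (Corollary~\ref{cor:fail} and
section~\ref{sec:agree}).
\end{enumerate}

Section~\ref{sec:related} describes earlier work, and section~\ref{sec:prelim}
sets up the model. The theorem and its closed-form cases are in
section~\ref{sec:bounds}. Section~\ref{sec:discussion} compares them with the
original, and section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\subsection{Conservative Assessment with Correlated Executions}

CBI originates with \citet{Bishop11}; \citet{Zhao19} use it to obtain confidence
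bounds from independent executions. The model of dependent Bernoulli trials is
due to \citet{Klotz73}. \citet{SZ23} brought the two together, for failure-free
testing and a known marginal prior density of the \emph{pfe}. \citet{SZ24} allow
failures, and require only a quantile and a lower bound for the \emph{pfe}. The
problem solved here is theirs. So are the partition of the parameter region, and
the principle that a pessimistic prior makes the data unlikely where the
reliability claim is true and likely where it is false.

\subsection{General Methods for Worst-Case Priors}

\citet{MC91} reduce optimisation over priors with fixed partition probabilities
to optimisation over discrete priors; the original proof starts from their
result. The closest later work is \citet{SM26}, whose applications include a
Markov chain likelihood. Their Proposition 2.3 extends the reduction to
overlapping constraints, such as those used here, and bounds the number of
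support points. Their Theorem 2.9 and its extensions characterise each support
point as a minimiser, over a cell of the partition, of an auxiliary function.
These general results leave the minimisers to be located for the likelihood at
hand, which is where most of the original proof's effort goes.

\subsection{Which Ideas are Borrowed?}

Bounding a posterior probability by the extremes of the likelihood on each cell
is standard in robust Bayesian analysis. Linearising a ratio at its optimal value
is due to \citet{Dinkelbach67}; see \citet{Lavine91} for its use with posterior
bounds. The greedy allocation is the continuous knapsack rule of
\citet{Dantzig57}. Logarithmic changes of variable that reveal convexity are
familiar from geometric programming \citep[section 4.5]{BV04}, and
\citet{TWN16} give a convex--concave reformulation of likelihood maximisation for
reversible Markov chains. What we add is Lemma~\ref{lem:cross}, and its use to
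locate all of the support points.

\section{Preliminaries: the Model and the Prior Knowledge}\label{sec:prelim}

\subsection{The Klotz Model}

The outcomes $T_1,\dots,T_n$ of $n\ge1$ executions ($1$ for failure, $0$ for
success) form a stationary Markov chain. Each execution fails with probability
$x$. The conditional probability of failure is $\lambda$ after a failure, and
hence $y=(1-\lambda)x/(1-x)$ after a success. The parameter region is the compact
set
\[
\R=\{(x,\lambda)\in[0,1]^2:\ (1-\lambda)x\le 1-x\},
\]
which contains $[0,\frac12]\times[0,1]$ and the diagonal. It has three parts, one
for each \emph{type} of dependence: $\R_0$, where $\lambda=x$ (independence);
$\R_1$, where $\lambda<x$ (negative); and $\R_2$, where $\lambda>x$ (positive).

Let $\alpha,\beta,\gamma,\delta$ count the observed transitions $0\to1$, $0\to0$,
$1\to1$, $1\to0$. Let $s$ be the number of failures, and $r=\gamma$ the number of
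consecutive failures. With $0^0=1$, the likelihood is
\begin{equation}\label{eq:L}
L(x,\lambda)=x^{T_1}(1-x)^{1-T_1}\,y^\alpha(1-y)^\beta\,
\lambda^\gamma(1-\lambda)^\delta .
\end{equation}
It extends continuously to $(1,1)$, since $L=x\lambda^{n-1}$ if $s=n$, while
$0\le L\le1-x$ if some execution succeeds. On the diagonal,
\begin{equation}\label{eq:diag}
L(x,x)=x^s(1-x)^{n-s},
\end{equation}
which increases up to $x=s/n$ and decreases afterwards.

\subsection{The CBI Problem}

The assessor's prior for the unknown pair $(X,\Lambda)\in\R$ is constrained by
four items of \emph{prior knowledge} (PK), numbered as in \citet{SZ24}.

\begin{pk}[lower bound] $P(X\ge p_l)=1$. \end{pk}
\begin{pk}[engineering goal] $P(X\le\epsilon)=\theta$. \end{pk}
\begin{pk}[negative dependence] $P(\Lambda<X)=\phi_1$. \end{pk}
\begin{pk}[positive dependence] $P(\Lambda>X)=\phi_2$. \end{pk}

Put $\phi_0=1-\phi_1-\phi_2$, so that $\R_j$ has prior probability $\phi_j$.
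Posterior confidence in a \emph{pfe} bound $b$ is
\begin{equation}\label{eq:post}
P(X\le b\mid\text{outcomes})=
\frac{\E[L\,\mathbf 1_{X\le b}]}
{\E[L\,\mathbf 1_{X\le b}]+\E[L\,\mathbf 1_{X>b}]}.
\end{equation}
A prior is \emph{feasible} if it satisfies the PKs and $\E[L]>0$. We seek the
infimum $c^*$ of \eqref{eq:post} over feasible priors. Throughout, the PKs are
assumed consistent and, as in the original theorem,
\[
0\le p_l\le\epsilon<b<\tfrac12 .
\]
We take $\theta<1$, because \eqref{eq:post} equals $1$ for every feasible prior
when $\theta=1$.

\section{Conservative Confidence Bounds and their Worst-Case Priors}
\label{sec:bounds}

\subsection{Assessment with Arbitrary Outcomes}

Each type $j$ has two candidate support points: $u_j$, which meets the
engineering goal, and $v_j$, which has $x\ge b$. Ties in their definitions may be
broken arbitrarily. The first three points are corners:
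\begin{align*}
u_0&\ \text{ minimises $L$ among }\ (p_l,p_l),\ (\epsilon,\epsilon);\\
u_1&\ \text{ minimises $L$ among }\ u_0,\ (p_l,0),\ (\epsilon,0);\\
u_2&\ \text{ minimises $L$ among }\ u_0,\ (p_l,1),\ (\epsilon,1).
\end{align*}
For the others, let $(x^*,\lambda^*)$ maximise $L$ on $\R$, let $\lambda_b$
maximise $L(b,\cdot)$, and let $\hat x=\max\{b,s/n\}$. Set $v_0=(\hat x,\hat x)$
and
\[
w=\begin{cases}(x^*,\lambda^*)&\text{if }x^*\ge b,\\
(b,\lambda_b)&\text{otherwise,}\end{cases}
\qquad
v_j=\begin{cases}w&\text{if }w\in\R_j,\\ v_0&\text{otherwise}\end{cases}
\quad(j=1,2).
\]

An \emph{allocation} is a triple $t=(t_0,t_1,t_2)$ with $0\le t_j\le\phi_j$ and
$\sum_jt_j=\theta$. When $\epsilon=0$ we also require $t_1=0$, since
$\Lambda<X=0$ is impossible. Let $F_t$ be the prior with mass $t_j$ at $u_j$ and
mass $\phi_j-t_j$ at $v_j$, for each $j$. Under $F_t$, the probability
$P(X<b\mid\text{outcomes})$ is
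\begin{equation}\label{eq:c}
c(t)=\frac{A(t)}{A(t)+B(t)},\qquad
A(t)=\sum_jt_jL(u_j),\qquad B(t)=\sum_j(\phi_j-t_j)L(v_j).
\end{equation}
This is well defined, as $B(t)\ge(1-\theta)L(b,b)>0$.

The \emph{greedy} allocation for an ordering of the three types gives each type,
in turn, as much of the remaining $\theta$ as it is allowed to take. There are at
most six greedy allocations.

\begin{theorem}[the Salako--Zhao theorem, in explicit form]\label{thm:main}
For any outcomes of $n$ executions, the infimum of \eqref{eq:post} subject to
PKs 1--4 is
\[
c^*=\min\{c(t):\ t\text{ is a greedy allocation}\}.
\]
For a minimising greedy $t$, the prior $F_t$ has at most four support points, it
is a weak limit of feasible priors, and its value of
$P(X<b\mid\text{outcomes})$ is $c^*$. Any ordering along which
\[
k_j=(1-c^*)L(u_j)+c^*L(v_j)
\]
is nondecreasing gives such a $t$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. As in the original theorem, $X<b$
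replaces $X\le b$ for the limiting prior, because feasible priors approach the
line $x=b$ from the right.

\subsection{Assessment with No Failures}

Here the ordering $1,0,2$ is always optimal, which gives Theorem 2 of
\citet{SZ24}.

\begin{corollary}\label{cor:nofail}
If $s=0$ and $\epsilon>0$, the following masses define a worst-case prior.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$(\epsilon,0)$&$(\epsilon,\epsilon)$&$(b,b)$&$(b,1)$\\
\midrule
$\phi_1\ge\theta$&$\theta$&$0$&$1-\theta-\phi_2$&$\phi_2$\\
$\phi_2\ge1-\theta$&$\phi_1$&$\theta-\phi_1$&$0$&$1-\theta$\\
$\phi_1\le\theta,\ \phi_2\le1-\theta$&$\phi_1$&$\theta-\phi_1$&
$1-\theta-\phi_2$&$\phi_2$\\
\bottomrule
\end{tabular}
\end{center}
So, with $a=\min\{\theta,\phi_1\}$ and $d=\min\{1-\theta,\phi_2\}$, we have
$c^*=A/(A+B)$ for
\[
A=a(1-\epsilon)\Big(\frac{1-2\epsilon}{1-\epsilon}\Big)^{n-1}
+(\theta-a)(1-\epsilon)^n,\qquad
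B=d(1-b)+(1-\theta-d)(1-b)^n.
\]
If $s=0$ and $\epsilon=0$, this formula holds with $a=0$ and
$d=\min\{1-\theta-\phi_1,\phi_2\}$.
\end{corollary}

\subsection{Assessment with Some Failures}

If $s>0$ and $p_l=0$, then every $L(u_j)$ is zero, so $c^*=0$. A positive lower
bound gives the following.

\begin{corollary}\label{cor:fail}
Let $0<s<n$ and $p_l>0$.
\begin{enumerate}[label=\roman*)]
\item If $r=0$, then $c^*=0$ exactly when $\phi_2\ge\theta$.
\item If $r>0$, then $c^*=0$ exactly when $\phi_1+\phi_2\ge\theta$.
\item If $r>0$ and $\kappa=\theta-\phi_1-\phi_2>0$, choose $j\in\{1,2\}$ with
$w\in\R_j\cup\R_0$. Put $m=\min\{\phi_j,1-\theta\}$ if
$\kappa L(w)\ge\phi_0L(v_0)$, and $m=0$ otherwise. Then
\[
c^*=\frac{(\kappa+m)L(u_0)}{(\kappa+m)L(u_0)+mL(w)+(1-\theta-m)L(v_0)}.
\]
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Why is the Proof Simpler?}

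Stages 3 and 4 of the original proof treat vertical lines, horizontal lines and
the whole of $\R$ separately. Each needs its own study of intersecting curves,
with subcases. Here the single identity \eqref{eq:log} covers them all, and no
stationarity equation has to be solved or examined.

Stages 1, 2 and 5 of that proof pass to discrete priors, differentiate the
posterior, and move the support points repeatedly. Here two pointwise bounds on
$L$ apply directly to every prior, so they also certify that the optimum is
global. Stage 6 allocates the probabilities for one scenario and leaves the rest
to similar arguments. Here one linear function settles every scenario.

\subsection{Do the Results Agree with the Published Ones?}\label{sec:agree}

The three ranges in Corollary~\ref{cor:nofail} are those of Fig.~4 in
\citet{SZ24}. Its first row is the prior derived in their Appendix A.2, and gives
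the formula in their section 6.3. Corollary~\ref{cor:fail}(i) is their
zero-confidence condition for isolated failures. There are two differences.

First, for $r>0$, their Fig.~7 reports nonzero infima in the range
$\phi_1\le\theta$, $\phi_2\le1-\theta$, and their zero-confidence condition is
$\phi_1\ge\theta$. That condition is sufficient but not necessary, because $L$
vanishes at $\lambda=1$ as well as at $\lambda=0$. The next example does not rely
on Theorem~\ref{thm:main}.

\begin{example}[consecutive failures]
Let $\theta=0.6$, $\phi_1=0.4$, $\phi_2=0.3$ and $\epsilon>0$, so that
$\phi_1<\theta$ and $\phi_2<1-\theta$. The prior with masses $0.4$, $0.2$, $0.1$,
$0.3$ at $(\epsilon,0)$, $(\epsilon,1)$, $(\frac12,\frac34)$,
$(\frac12,\frac12)$ satisfies all four PKs. If $r>0$ and $s<n$, the likelihood is
$0$ at the first two points and $2^{-n}$ at the last. Posterior confidence in $b$
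is therefore $0$.
\end{example}

So the published parameter ranges cannot all be retained. When failures occur,
the masses should be chosen by the rule in Theorem~\ref{thm:main}. As
Corollary~\ref{cor:fail}(iii) shows, this choice can depend on the outcomes as
well as on $\theta,\phi_1,\phi_2$.

Secondly, when $\epsilon=0$ the PKs are consistent only if $\phi_1\le1-\theta$.
Setting $\epsilon=0$ in the table of Corollary~\ref{cor:nofail}, as the original
paper does with its priors for possibly fault-free software, gives the limit of
$c^*$ as $\epsilon\downarrow0$. That value is conservative, and it is exact when
$\phi_1+\phi_2\le1-\theta$.

\subsection{Limitations}

As in the original, the likelihood maximisers that define $w$ are not given in
closed form. For $0<s<n$, identity \eqref{eq:log} makes finding them a concave
maximisation in at most two variables. The comparisons above rest on the text,
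formulae and captions of \citet{SZ24}; we have not checked their diagrams point
by point, and the proofs make no use of them. Their supplementary Theorems 5 and
6, which impose further PKs, are separate results and are not treated here.

\section{Concluding Remarks}\label{sec:conclusion}

An assessor who doubts that executions are independent can find the conservative
confidence in a \emph{pfe} bound by comparing at most six numbers. Log-concavity
fixes where a worst-case prior puts its mass, and a greedy rule fixes how much
goes where. The same argument serves whether failures are absent, isolated or
consecutive.

\appendix
\section{Deriving the Worst-Case Priors}\label{app}

\subsection{Log-Concavity of the Klotz Likelihood}

\begin{lemma}\label{lem:cross}
Let $p,q\in\R$, and let $\ell$ be a straight line that meets the segment $[p,q]$.
Then there is a point $z\in\ell\cap\R$, with each coordinate between the
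corresponding coordinates of $p$ and $q$, such that
$L(z)\ge\min\{L(p),L(q)\}$.
\end{lemma}

\begin{proof}
If $p$ or $q$ lies on $\ell$, take it as $z$. So assume that $\ell$ strictly
separates them.

Let $\R'$ be the part of $\R$ where $x>0$ and $\lambda<1$ (so $x<1$). Rescale the
axes by
\[
\xi=\log\frac{x}{1-x},\qquad \eta=\log(1-\lambda).
\]
Then $y=e^{\xi+\eta}$, the set $\R'$ becomes the convex set
$\{\eta\le0,\ \xi+\eta\le0\}$, and \eqref{eq:L} becomes
\begin{equation}\label{eq:log}
\log L=(T_1+\alpha)\xi+(\alpha+\delta)\eta-\log(1+e^\xi)
+\beta\log(1-e^{\xi+\eta})+\gamma\log(1-e^\eta).
\end{equation}
Here $\log0=-\infty$, and terms with a zero coefficient are omitted. Every term
is concave, because $\log(1\pm e^\tau)$ has second derivative
$\pm e^\tau/(1\pm e^\tau)^2$.

If $p,q\in\R'$, join them by a straight segment in the $(\xi,\eta)$ plane. Along
the corresponding path in $\R'$, both $x$ and $\lambda$ are monotone, and
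$L\ge\min\{L(p),L(q)\}$ by concavity. Take $z$ where this path crosses $\ell$.

In general, approximate $p$ and $q$ by points of $\R'$, which is dense in $\R$.
Since $\R$ is compact and $L$ is continuous, a subsequence of the resulting
points $z$ converges to a point with the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
There are three stages: bound the likelihood, take expectations, and choose the
allocation.

\medskip\noindent\emph{Stage 1)} We claim that, for $p=(x,\lambda)\in\R_j$,
\begin{equation}\label{eq:bounds}
L(p)\ge L(u_j)\ \text{ if }p_l\le x\le\epsilon,\qquad\qquad
L(p)\le L(v_j)\ \text{ if }x\ge b.
\end{equation}

On a horizontal or vertical segment in $\R$, the minimum of $L$ is at an
endpoint: apply Lemma~\ref{lem:cross} with $\ell$ the perpendicular through any
point of the segment. By \eqref{eq:diag}, the same is true on segments of the
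diagonal. Now let $p_l\le x\le\epsilon$. Without increasing $L$, we can move $p$
vertically to the diagonal or to an edge ($\lambda=0$ if $j=1$, and $\lambda=1$
if $j=2$). We can then move it along that line to $x=p_l$ or $x=\epsilon$, again
without increasing $L$. This proves the first bound.

Next let $x\ge b$. Then $L(p)\le L(w)$. This is immediate if $x^*\ge b$;
otherwise, apply Lemma~\ref{lem:cross} to $p$, $(x^*,\lambda^*)$ and the line
$x=b$. The second bound follows if $j\ne0$ and $w\in\R_j$. In all other cases
$v_j=v_0$, and the diagonal meets $[p,w]$. Lemma~\ref{lem:cross} then gives a
diagonal point $z$, with first coordinate at least $b$, such that
$L(p)\le L(z)$. By \eqref{eq:diag}, $L(z)\le L(v_0)$, as required.

\medskip\noindent\emph{Stage 2)} We claim that $c^*$ is the minimum of $c(t)$
over all allocations.

For a feasible prior, the numbers $t_j=P(X\le\epsilon,\ (X,\Lambda)\in\R_j)$ form
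an allocation, and $P(X>b,\ (X,\Lambda)\in\R_j)\le\phi_j-t_j$. Taking
expectations in \eqref{eq:bounds},
\[
\E[L\,\mathbf 1_{X\le b}]\ge A(t),\qquad \E[L\,\mathbf 1_{X>b}]\le B(t).
\]
Hence the posterior confidence \eqref{eq:post} is at least $c(t)$.

Conversely, fix an allocation $t$. The point $u_j$ is a corner of the set
$\R_j\cap\{p_l\le x\le\epsilon\}$, so it lies in the closure of that set. (The
set is empty only if $j=1$ and $\epsilon=0$, and then $t_j=0$.) The point $v_j$
lies in the closure of $\R_j\cap\{x>b\}$, because $b<\frac12$ and the diagonal,
apart from its endpoints, is interior to $\R$. So arbitrarily small moves of the
masses of $F_t$ into these sets give priors that satisfy the PKs. As $L$ is
continuous and $B(t)>0$, these priors are feasible for small enough moves, and
their values of \eqref{eq:post} tend to $c(t)$.

Thus $c^*=\inf_tc(t)$. The infimum is attained, since $c$ is continuous on the
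compact set of allocations.

\medskip\noindent\emph{Stage 3)} By \eqref{eq:c},
\[
\big(A(t)+B(t)\big)\big(c(t)-c^*\big)=\sum_jk_jt_j-c^*\sum_j\phi_jL(v_j).
\]
By stage 2, the left side has minimum $0$. So $c(t)=c^*$ exactly when $t$
minimises $\sum_jk_jt_j$. The total $\sum_jt_j$ is fixed, so filling the types in
nondecreasing order of $k_j$ achieves this minimum. Finally, a greedy allocation
has $0<t_j<\phi_j$ for at most one $j$, so $F_t$ has at most four support points.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:nofail}]
The likelihood $(1-x)(1-y)^{n-1}$ is nonincreasing in $x$ and nondecreasing in
$\lambda$. With \eqref{eq:diag}, this lets us take $u_1=(\epsilon,0)$,
$u_0=u_2=(\epsilon,\epsilon)$, $v_0=v_1=(b,b)$ and $v_2=w=(b,1)$. Hence
$k_1\le k_0\le k_2$, whatever the value of $c^*$. The greedy allocation for the
ordering $1,0,2$ has $t_1=a$ and $\phi_2-t_2=d$, both for $\epsilon>0$ and for
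$\epsilon=0$. Substitute these in \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
Both outcomes occur, so $\alpha+\delta\ge1$ and $L(u_2)=0$. Since
$0<p_l\le\epsilon<\frac12$, we have $L(u_0)>0$, and $L(u_1)=0$ exactly when
$r>0$. Now $c^*=0$ exactly when all of $\theta$ can be allocated to types with
$L(u_j)=0$. This gives (i) and (ii).

For (iii), let $i=3-j$. Then $v_i=v_0$ and $L(v_j)=L(w)$; if $w$ is on the
diagonal, the latter holds because stage 1 gives $L(w)=L(v_0)$. So $k_i\le k_0$,
and only orderings with $i$ before $0$ are needed. Each of these gives
$t_i=\phi_i$, $t_j=\phi_j-m$ and $t_0=\kappa+m$, where $m=0$ if type $0$ is last
and $m=\min\{\phi_j,1-\theta\}$ if type $j$ is last. Using
$\kappa+1-\theta=\phi_0$, we find
\[
L(u_0)\,\frac{B(t)}{A(t)}
=L(w)-L(v_0)-\frac{\kappa L(w)-\phi_0L(v_0)}{\kappa+m}.
\]
The stated choice of $m$ maximises this ratio, and so minimises $c(t)$.
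\end{proof}

\end{document}
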